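# The Inverse H-Theorem for the Mean Inductive Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Watanabe's inverse H-theorem states that the entropy of the Bayesian credibilities of finitely many hypotheses eventually decreases, once the observed frequencies are replaced by their expectations. We treat the actual mean of this entropy under a fixed source of independent data. For two hypotheses, one of them true, the mean does not increase from stage $\nu$ to stage $\nu+1$ if the prior odds against the truth are at most $c(1+\nu\delta)$. Here $\delta$ is the squared Hellinger distance and $c$ is an absolute constant. The linear dependence on $\nu\delta$ is best possible. For finitely many distinct hypotheses that include the truth, the mean eventually decreases strictly, provided that the nearest rivals in Chernoff's sense have the same null sets as the truth. A third theorem covers sources outside the set of hypotheses, assuming finitely many outcomes, positive probabilities, a unique best-fitting hypothesis, and two conditions of general position. Examples show that the mean can otherwise rise infinitely often.

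## 1. Introduction and methodological remarks

• *A. Need for a theorem on the mean entropy*

Let $U^{(\nu)}$ be the entropy of the credibilities (posterior probabilities) of the competing hypotheses after $\nu$ observations. Watanabe [1, Section 6] substitutes for the count of each outcome its expected value, and proves that the resulting entropy is non-increasing beyond a certain stage. With one true and one false hypothesis, this stage is the logarithm of the prior odds against the truth, divided by the Kullback–Leibler divergence.

The entropy at the mean counts is, however, quite different from the mean entropy $\bar U^{(\nu)}=\mathbb E\,U^{(\nu)}$. For large $\nu$ the latter is typically governed by rare sequences of data on which two hypotheses are still in close competition, and the substitution discards these sequences. We ask whether $\bar U^{(\nu)}$ itself decreases, and from which stage.

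• *B. Earlier work*

If the source is drawn at random according to the a priori credibilities, the mean entropy never increases (Lindley [2], DeGroot [3]). Its exponential rate of decay is then given by the Chernoff information [4, 5]. These results concern an average over sources, and they do not give monotonicity for any one source.

For a fixed true hypothesis, the credibility of the truth and its logarithm increase on the average; see Francetich and Kreps [6]. The closest work is that of Hart and Rinott [7] on the mean credibility of a false hypothesis. They show that it can have many local maxima, and that it eventually decreases for exponential families with a continuous prior. Mattei and Garreau [8] prove monotonicity of the mean loss of an ensemble for convex losses. They obtain eventual monotonicity of tail probabilities from precise large-deviation estimates [9], and they discuss failures caused by parity.

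We know of no earlier general monotonicity theorem for $\bar U^{(\nu)}$ under a fixed source. Large-deviation estimates do not by themselves supply one. When the log-likelihood ratio lies on a lattice, as in every experiment with two outcomes, they contain an oscillating factor which may outweigh the exponential decay.

• *C. Results and their limits*

For two hypotheses, one of them true, Theorem 1 gives a condition for decrease at a given stage, with no regularity assumption on the distributions. If the prior odds against the truth are below an absolute constant, the mean entropy never rises. If they are large, the worst-case stage of the last rise is proportional to the odds themselves, where Watanabe's substitution suggests their logarithm.

Theorem 2 gives eventual strict decrease for finitely many distinct hypotheses that include the truth, with or without a lattice. It requires the nearest rivals to have the same null sets as the truth. Theorem 3, a complement obtained by standard methods, treats more general sources under non-lattice and non-proportionality conditions.

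Two limits should be stated. We do not find the best constant in Theorem 1. In particular, for equal a priori credibilities we prove decrease only once $\nu\delta$ exceeds an absolute constant. Also, Theorems 2 and 3 give no explicit stage from which the decrease holds.

• *D. Method*

Two classical arguments yield monotone means. One applies an increasing concave function to the likelihood ratio, which is a supermartingale (compare [6, 7]). The other applies a convex function to a sum and omits each observation in turn (compare [8]). The entropy is neither concave in the odds nor convex in their logarithm. It is, however, the product of a function of the first kind and a function of the second kind. This yields an identity that combines the two arguments. The identity contains a free parameter, which we allow to depend on the most extreme of the retained observations.

## 2. Basic concepts

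• *A. Definitions*

The hypotheses are probability distributions $P_0,\dots,P_{N-1}$, $N\ge2$, on a measurable space, with densities $f_I$ and a priori credibilities $q^{(0)}(I)>0$. The data $D_1,D_2,\dots$ are independent with common distribution $\gamma$, called the *source*. The symbol $\mathbb E$ refers to the source. We assume $f_0>0$ almost surely under $\gamma$, and put

$$Y_I=\frac{f_I}{f_0},\qquad \beta_I=\frac{q^{(0)}(I)}{q^{(0)}(0)},\qquad L_I=\beta_I\prod_{i=1}^{\nu}Y_I(D_i). \tag{2.1}$$

With natural logarithms,

$$q^{(\nu)}(I)=\frac{L_I}{\sum_J L_J},\qquad U^{(\nu)}=-\sum_I q^{(\nu)}(I)\log q^{(\nu)}(I),\qquad \bar U^{(\nu)}=\mathbb E\,U^{(\nu)}. \tag{2.2}$$

For $I\ne0$ let $\rho_I=\inf_{0<s<1}\mathbb E\,Y_I^s$, and let $\rho=\max_{I\neq0}\rho_I$. The hypotheses with $\rho_I=\rho$ are the *nearest rivals* of $P_0$. If $\gamma=P_0$, then $\mathbb E\,Y_I\le1$, and $-\log\rho_I$ is the Chernoff information between $P_0$ and $P_I$.

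When $N=2$ we write

$$Y=Y_1,\qquad \beta=\beta_1,\qquad a=\log\beta,\qquad \delta=1-\mathbb E\sqrt Y .$$

For $\gamma=P_0$, the number $\delta=1-\int\sqrt{f_0f_1}$ is the squared Hellinger distance.

• *B. Entropy as a function of the log-odds*

For real $u$ define

$$q(u)=\frac{e^u}{1+e^u},\qquad p=1-q,\qquad \ell(u)=\log(1+e^u),$$

$$h=-p\log p-q\log q=\ell-qu .$$

For two hypotheses, $U^{(\nu)}=h(\log L_1)$, with $h(-\infty)=0$. We also need

$$k=ph,\qquad G=\frac hq=\frac{\ell}{q}-u,\qquad g=-G'=\frac{p\ell}{q}=e^{-u}\ell .$$

Differentiation gives

$$h'=-upq,\qquad h''=pq\,\bigl(u\tanh(u/2)-1\bigr),\qquad G''=\frac{p(\ell-q)}{q}>0 .$$

Thus $h=qG$ is the factorization mentioned in Section 1D.

The signs $\lesssim$, $\gtrsim$, $\asymp$ denote inequalities up to positive absolute constants, and $x_-=\max(-x,0)$. The function $h$ is even and decreases in $|u|$. The following estimates are immediate from the formulas above:

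$$h\asymp(1+|u|)e^{-|u|},\qquad h\le(1+|u|)e^{-|u|},\qquad |h'|\le h,\qquad |h''|\lesssim h; \tag{2.3}$$

$$h''\asymp h\quad\text{for }|u|\ge2,\qquad G''\asymp h\quad\text{for }u\ge-4; \tag{2.4}$$

$$1-e^u\le g\le1,\qquad G\lesssim(1+u_-)\,g,\qquad 1+|u|\le G\le2+|u|\quad\text{for }u\le0. \tag{2.5}$$

The restriction $u\le 0$ applies only to the last part of (2.5). By (2.3), $h$ changes by at most a factor $e$ over an interval of length one.

• *C. An identity*

In what follows $u$ and $v$ are the log-odds before and after an observation, and $x=v-u$. For a smooth function $F$ put

$$B_F=F(u)-F(v)-F'(v)(u-v)=\int F''(z)\,|u-z|\,dz, \tag{2.6}$$

the integral being over the interval between $u$ and $v$. For $0\le\varepsilon<1$ define

$$\Psi_\varepsilon(u,v)=h(u)-h(v)+(1-\varepsilon)\,k(u)\,(e^x-1).$$

**Lemma 1.** *We have*

$$\Psi_\varepsilon(u,v)=\lambda_\varepsilon(v)\,x+\Delta_\varepsilon(u,v), \tag{2.7}$$

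*where $\lambda_\varepsilon=p\ell-\varepsilon k$ and*

$$\Delta_\varepsilon=(1-\varepsilon)\Delta_0+\varepsilon B_h,\qquad \Delta_0=q(v)B_G+K,\qquad K=q(u)h(u)p(v)(e^x-1)^2 .$$

*Proof.* Since $\lambda_0=qg$, we have $q(v)B_G=q(v)G(u)-h(v)-\lambda_0(v)x$. Hence

$$\Psi_0-\lambda_0(v)x-q(v)B_G=G(u)\bigl[q(u)-q(v)+p(u)q(u)(e^x-1)\bigr].$$

Now $q(v)-q(u)=p(u)-p(v)=p(v)q(u)(e^x-1)$. The bracket therefore equals $p(v)q(u)^2(e^x-1)^2$, which proves (2.7) for $\varepsilon=0$. For the general case, take a convex combination with $h(u)-h(v)=-h'(v)x+B_h$, and use $h'=k-\lambda_0$. ∎

We shall need the sign of $\lambda_\varepsilon$. Put $\varepsilon_*=\ell(a)/h(a)$. In the expression

$$\lambda_\varepsilon(v)=p(v)q(v)\Bigl[(1-\varepsilon)\frac{\ell(v)}{q(v)}+\varepsilon v\Bigr]$$

the bracket increases with $v$, because $\ell/q=-q^{-1}\log(1-q)$. At $v=a$ it equals $G(a)(\varepsilon_*-\varepsilon)$. Consequently, for $0<\varepsilon<1$ with $\varepsilon\le\varepsilon_*$,

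$$\lambda_\varepsilon(v)(v-a)\ge0\qquad\text{if } v\ge a\ \text{ or }\ \varepsilon=\varepsilon_* . \tag{2.8}$$

For $v<a$ we have in any case

$$\lambda_\varepsilon(v)(a-v)\le\lambda_0(v)(a-v)\le4\bigl(1+\beta q(v)\bigr)k(v). \tag{2.9}$$

To check the last inequality for $v\le0$, use $\ell\le2q$, $h\ge q(1+|v|)$, and

$$a-v\le\beta e^v+2|v|\le2\beta q+2|v|.$$

For $v\ge0$, use $\ell\le h/p\le2e^vh$, $e^v(a-v)\le\beta$, and $q\ge1/2$.

## 3. Inverse H-theorem for the mean entropy

• *A. Statement of theorems*

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $N=2$, and suppose that $\gamma=P_0$, or more generally that $\mathbb E\,Y\le1$. Then*

$$\bar U^{(\nu+1)}\le\bar U^{(\nu)}\qquad\text{for every }\nu\ge0\text{ such that }\ \beta\le c\,(1+\nu\delta). \tag{3.1}$$

*On the other hand, for every sufficiently large $\nu$ there are two hypotheses on two outcomes, with $\gamma=P_0$ and $\beta=2\nu\le7\nu\delta$, for which $\bar U^{(\nu+1)}>\bar U^{(\nu)}$.*

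The condition $\mathbb E\,Y\le1$ is known in learning theory as the central condition [10].

**Theorem 2.** *Let the hypotheses be distinct, and let $\gamma=P_0$. Suppose that every nearest rival has the same null sets as $P_0$. Then $0<\rho<1$, and*

$$\bar U^{(\nu)}-\bar U^{(\nu+1)}=\rho^{\,\nu+o(\nu)}>0\qquad\text{for all large }\nu. \tag{3.2}$$

This applies, for instance, to the first urn problem of [1]. There the two refutable hypotheses have $\rho_I=0.7$ and $0.3$, while the neighbors of the truth have $\rho_I\ge0.9$.

**Theorem 3.** *Let there be $n<\infty$ outcomes, each of positive probability under $\gamma$ and under every hypothesis. Let $P_0$ be the unique best-fitting hypothesis, that is, $\mathbb E\log Y_I<0$ for all $I\ne0$. Suppose that none of the functions $\log Y_I$, $I\neq0$, has all its values in an arithmetic progression, and that no two of them are proportional. Then*

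$$\bar U^{(\nu+1)}/\bar U^{(\nu)}\to\rho<1 .$$

For $n\ge3$, the last two assumptions can fail only on a countable union of zero sets of nontrivial analytic functions of the hypotheses. They therefore hold for almost every set of hypotheses, whichever member fits best.

• *B. Two estimates of the remainder*

Put $\varphi(x)=(e^{x/2}-1)^2$ and $w_\varepsilon=(\varepsilon+q)k$. We first note that

$$K\ge\max\bigl(q(u),q(v)\bigr)\,k(u)\,\varphi(x). \tag{3.3}$$

For $x\le0$ this follows from $p(v)\ge p(u)$. For $x\ge0$, the relation $q(u)p(v)e^x=q(v)p(u)$ gives $K=q(v)k(u)(e^{x/2}-e^{-x/2})^2$, which implies (3.3).

**Lemma 2.** *There are absolute constants $c_1\in(0,1/4]$ and $c_2>0$ such that, whenever $0<\varepsilon\le c_1/(1+x_-)$,*

$$\Delta_\varepsilon(u,v)\ge c_2\bigl[w_\varepsilon(u)\varphi(x)+w_\varepsilon(v)\mathbf 1_{\{|x|\ge1\}}\bigr]. \tag{3.4}$$

*Under the same condition,*

$$w_\varepsilon(v)\le e^3w_\varepsilon(u)+\Delta_\varepsilon(u,v)/c_2. \tag{3.5}$$

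*Proof.* Since $|(\log w_\varepsilon)'|\le3$, (3.5) follows from (3.4). We prove (3.4) in two cases.

*Case 1: $u,v\le-2$.* Here $\Delta_\varepsilon\ge K/2+\varepsilon B_h$. If $|x|\le1$, then (2.4) and (2.6) give $B_h\gtrsim h(u)x^2\gtrsim h(u)\varphi(x)$. If $|x|\ge1$, integration over a length $1/2$ at each end of the interval gives

$$B_h\gtrsim h(u)+|x|\,h(v). \tag{3.6}$$

For $x\le-1$ we have $\varphi(x)\le1$. For $x\ge1$ we have $h(u)\varphi(x)\le(1+|v|+x)e^v\lesssim x\,h(v)$. So for every $x$,

$$B_h\gtrsim k(u)\varphi(x)+k(v)\mathbf 1_{\{|x|\ge1\}} .$$

This accounts for the part $\varepsilon k$ of $w_\varepsilon$. For the part $qk$, use (3.3) and, when $|x|\ge1$,

$$K\gtrsim q(u)h(u)\max(1,e^{2x})\ge q(v)h(v).$$

The last step holds because $0\le(\log qh)'\le2$ on the negative axis.

*Case 2: $\max(u,v)>-2$.* Let $\psi=\min(x^2,|x|)$. By (2.3), $|B_h|\lesssim h(v)x^2$ for $|x|\le1$, and always

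$$B_h\ge-(1+|x|)\,h(v). \tag{3.7}$$

Thus $(B_h)_-\lesssim h(v)\psi$. We claim that

$$\Delta_0\gtrsim\frac{h(v)\,\psi}{1+x_-}. \tag{3.8}$$

If $v\ge-3$, then $q(v)\gtrsim1$. Restrict the integral for $B_G$ to points within $\min(1,|x|/2)$ of $v$. By (2.4) this gives $B_G\gtrsim h(v)\psi$.

If $v<-3$, then $u>-2$ and $x<-1$, so it suffices to show $\Delta_0\gtrsim h(v)$. When $u\le|v|$, we have $K\gtrsim h(u)\ge h(v)$. When $u>|v|$, integration over $[-1,0]$ gives $B_G\gtrsim|v|$, and hence $q(v)B_G\gtrsim h(v)$. This proves (3.8).

For $c_1$ small enough it follows that $\varepsilon(B_h)_-\le\Delta_0/4$, so that $\Delta_\varepsilon\ge\Delta_0/2$. Finally, (3.3) gives $\Delta_0\gtrsim k(u)\varphi(x)$, and (3.8) gives $\Delta_0\gtrsim h(v)$ for $|x|\ge1$. Since $w_\varepsilon\le2k\le2h$, we obtain (3.4). ∎

The next lemma shows that one very long downward step compensates for the whole term estimated in (2.9).

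**Lemma 3.** *There are absolute constants $R_0\ge2/c_1$ and $c_3>0$ with the following property. If $v<a$, $\tau=u-v\ge R_0(1+\beta)$ and $\varepsilon=\tau^{-2}$, then*

$$\Delta_\varepsilon(u,v)\ge\lambda_0(v)(a-v)+c_3w_\varepsilon(u). \tag{3.9}$$

*Proof.* We take $R_0$ as large as the steps below require. Note that $a\le\beta\le\tau/R_0$.

Suppose first that $u\le-2$. Then $\Delta_\varepsilon\ge K/2+\varepsilon B_h$. By (3.6),

$$B_h\gtrsim h(u)\gtrsim(1+|u|)e^{\tau}e^{v},$$

whereas $\lambda_0(v)(a-v)\le e^v(2\tau+|u|)$. Hence $\varepsilon B_h/2\ge\lambda_0(v)(a-v)$. The remaining part satisfies $K/2+\varepsilon B_h/2\gtrsim w_\varepsilon(u)$, by (3.3) and (3.6).

Now let $u>-2$. By (3.3), $K\gtrsim w_\varepsilon(u)$, so it suffices to prove $\Delta_\varepsilon-K/4\ge\lambda_0(v)(a-v)$. From $G(u)\ge0$ and (3.7),

$$(1-\varepsilon)B_G\ge g(v)(\tau-1)-G(v),\qquad \varepsilon B_h\ge-\frac2\tau\,q(v)G(v).$$

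After division by $q(v)$, it is therefore enough to show that

$$\frac{K}{2q(v)}+g(v)(u-a-1)\ge\Bigl(1+\frac2\tau\Bigr)G(v). \tag{3.10}$$

If $v\ge-\sqrt\tau$, then $u-a-1\ge\tau/2$, while $G(v)\lesssim\sqrt\tau\,g(v)$ by (2.5). So (3.10) holds.

If $v<-\sqrt\tau$, then $-2<u<\tau$ and $-\tau-2<v<a\le\tau$. Hence $|u-a-1|\le3\tau$, and (2.5) gives

$$g(v)(u-a-1)\ge u-a-2,\qquad (1+2/\tau)\,G(v)\le|v|+5 .$$

Put $d=|v|-u$, so that $\tau=2u+d$. Since $K\gtrsim h(u)\gtrsim(1+|u|)e^{-u}$, the first term of (3.10) is at least $\kappa(1+|u|)e^d$ for an absolute $\kappa>0$. It remains to verify

$$\kappa(1+|u|)\,e^d\ge d+a+7 .$$

If $d\ge\tau/2$, the right side is at most $3d+7$, and $d$ is large, so the inequality holds. Otherwise $u>\tau/4$. Using $e^y\ge1+y$ and $\tau\ge R_0\beta$, we then get

$$\kappa(1+|u|)e^d\ge1+d+\log\frac{\kappa\tau}{4}\ge1+d+a+\log\frac{\kappa R_0}{4}\ge d+a+7 .\qquad∎$$

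• *C. Proof of first theorem*

We prove a quantitative form of (3.1), which will also be used for Theorem 2.

**Lemma 4.** *There are absolute constants $C,c_4>0$ with the following property. Let $N=2$, $Y>0$ almost surely, $\mathbb E\,Y\le1$, and $R\ge R_0(1+\beta)$. Suppose that*

$$\varepsilon_*\le\frac{c_1}{2R}\qquad\text{or}\qquad(\nu+1)\,\delta\ge CR. \tag{3.11}$$

*Let $A_R$ be the event that $\log Y(D_i)\ge-R$ for all $i\le\nu$. Then, with $L_1$ taken at stage $\nu$,*

$$\bar U^{(\nu)}-\bar U^{(\nu+1)}\ge c_4\,\delta\;\mathbb E\bigl[(qk)(\log L_1)\,\mathbf 1_{A_R}\bigr]. \tag{3.12}$$

*Proof.* Put $\varepsilon_1=\min\bigl(\varepsilon_*,c_1/(2R)\bigr)$, and define the non-increasing function

$$\varepsilon(t)=\begin{cases}\varepsilon_1,&0\le t\le R,\\ \min(\varepsilon_1,t^{-2}),&t>R.\end{cases}$$

Since $R\ge2/c_1$, we have $\varepsilon(t)\le c_1/(1+t)$ for all $t\ge0$.

Let $m=\nu+1$. For $i=1,\dots,m$ write

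$$x_i=\log Y(D_i),\qquad v=a+\sum_{j=1}^m x_j,\qquad u_i=v-x_i .$$

Let $\tau$ be the largest of the numbers $(x_j)_-$, and $\tau_i$ the largest with $j\ne i$; an empty maximum is zero. Define

$$T=\sum_{i=1}^m\Psi_{\varepsilon(\tau_i)}(u_i,v),\qquad W_i=w_{\varepsilon_1}(u_i)\,\mathbf 1_{\{\tau_i\le R\}} .$$

The pair $(u_i,\tau_i)$ is independent of $x_i$, and $h$ and $k$ are bounded. Therefore $T$ is integrable, and

$$\bar U^{(\nu)}-\bar U^{(\nu+1)}=\frac{\mathbb E\,T}{m}+(1-\mathbb E\,Y)\,\mathbb E\bigl[(1-\varepsilon(\tau_m))\,k(u_m)\bigr]. \tag{3.13}$$

We claim that, for every sequence of data,

$$T\ge c_4\sum_iW_i\,\varphi(x_i)-\frac{C_1R}{m}\sum_iW_i , \tag{3.14}$$

where $c_4\le1/2$ and $C_1$ are absolute, and the last term may be omitted if $\varepsilon_1=\varepsilon_*$. Write $\varepsilon=\varepsilon(\tau)$ and $\Delta^{(i)}=\Delta_\varepsilon(u_i,v)$. Lemma 2 applies to each $\Delta^{(i)}$, because $(x_i)_-\le\tau$.

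*Data with $\tau\le R$.* Every $\varepsilon(\tau_i)$ equals $\varepsilon_1$. Summing (2.7) gives

$$T=\lambda_{\varepsilon_1}(v)(v-a)+\sum_i\Delta^{(i)} .$$

If $v\ge a$ or $\varepsilon_1=\varepsilon_*$, then (2.8) and (3.4) give (3.14) without its last term.

Otherwise $\varepsilon_1=c_1/(2R)<\varepsilon_*$, and (3.11) gives $m\ge m\delta\ge CR$. By (2.9) and $\beta\le R$, followed by (3.5) averaged over $i$,

$$\lambda_{\varepsilon_1}(v)(a-v)\le C_2R\,w_{\varepsilon_1}(v)\le\frac{C_2R}{m}\sum_i\Bigl(e^3W_i+\frac{\Delta^{(i)}}{c_2}\Bigr),$$

with $C_2$ absolute. If $C\ge2C_2/c_2$, this uses at most half of $\sum_i\Delta^{(i)}$. Applying (3.4) to the other half gives (3.14), with $C_1=e^3C_2$.

*Data with $\tau>R$.* Choose $j$ with $x_j=-\tau$. For $i\ne j$ we have $\tau_i=\tau$ and $W_i=0$. Hence

$$T=\lambda_\varepsilon(v)(v-a)+\sum_i\Delta^{(i)}+\bigl(\varepsilon(\tau_j)-\varepsilon\bigr)k(u_j)(1-e^{-\tau}).$$

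The last term and all the $\Delta^{(i)}$ are non-negative. Moreover,

$$\lambda_\varepsilon(v)(v-a)+\Delta^{(j)}\gtrsim w_\varepsilon(u_j).$$

If $v\ge a$ or $\varepsilon=\varepsilon_*$, this follows from (2.8) and (3.4). In the remaining case we must have $\varepsilon=\tau^{-2}$, because $\tau^{-2}<c_1/(2R)$. It then follows from Lemma 3 and $\lambda_\varepsilon\le\lambda_0$. Altogether,

$$T\gtrsim w_\varepsilon(u_j)+\bigl(\varepsilon(\tau_j)-\varepsilon\bigr)k(u_j)=w_{\varepsilon(\tau_j)}(u_j)\ge W_j\,\varphi(x_j).$$

This completes the proof of (3.14).

Now insert (3.14) in (3.13). The variable $W_i$ is independent of $x_i$, and $(1-\varepsilon(\tau_m))k(u_m)\ge W_m/2$. Also

$$\mathbb E\,\varphi(x_i)+1-\mathbb E\,Y=2\delta .$$

We obtain

$$\bar U^{(\nu)}-\bar U^{(\nu+1)}\ge\Bigl(2c_4\delta-\frac{C_1R}{m}\Bigr)\mathbb E\,W_m ,$$

where the negative term is absent under the first alternative of (3.11). Under the second it is at most $c_4\delta$, provided $C\ge C_1/c_4$. Since $W_m\ge(qk)(u_m)\mathbf 1_{A_R}$, (3.12) follows. ∎

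To deduce (3.1), assume first that $Y>0$ almost surely. Since $\varepsilon_*\to0$ as $\beta\to0$, there is an absolute $\beta_0\in(0,1]$ such that $\beta\le\beta_0$ implies the first alternative of (3.11) with $R=2R_0$. For such $\beta$ the mean entropy never increases.

For $\beta>\beta_0$ take $R=R_0(1+\beta)\le2R_0\beta/\beta_0$. If $\beta\le c(1+\nu\delta)$ with $c\le\beta_0/2$, then $\nu\delta\ge\beta/(2c)$. For a small absolute $c$ this implies the second alternative of (3.11).

If $Y$ can vanish, apply the result to $(1-t)Y+t$ and let $t\downarrow0$. By dominated convergence, $\delta$ and the two mean entropies tend to their values for $Y$. Thus (3.1) holds after $c$ is halved.

The second assertion of Theorem 1 is proved in Section 4A. ∎

• *D. Reduction to pairs of hypotheses*

From here on, implied constants may depend on the hypotheses, the source and the a priori credibilities, except in Section 4A.

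**Lemma 5.** *Let $0<\rho<1$. Suppose that for any two nearest rivals $I\ne J$ there are $s,t>0$ with $s+t<1$ and $\mathbb E\,Y_I^sY_J^t<\rho$. Then, for some $\rho'<\rho$,*

$$\bar U^{(\nu)}=\sum_{I\ \mathrm{nearest}}\mathbb E\,h(\log L_I)+O(\rho'^{\,\nu}). \tag{3.15}$$

*Proof.* Let $L'$ be the second largest of $L_1,\dots,L_{N-1}$, with $L'=0$ if $N=2$. For each $\theta\in(0,1)$,

$$\Bigl|U^{(\nu)}-\sum_{I\ne0}h(\log L_I)\Bigr|\le C_{N,\theta}\,L'^{\,\theta}. \tag{3.16}$$

For $L'>1$ this holds because the left side is bounded. For $L'\le1$, deleting all rivals but the largest changes the vector of credibilities by $O(L')$, and the entropy is Hölder continuous of order $\theta$ on the simplex. Each deleted rival contributes $O(L'^{\,\theta})$ to the sum. This proves (3.16).

Split the expectation according to the pair $I,J$ of the two largest rivals. If both are nearest, take $\theta=s+t$ and use $L'^{\,\theta}\le L_I^sL_J^t$. If one of them, say $I$, is not nearest, choose $\theta$ with $\mathbb E\,Y_I^\theta<\rho$ and use $L'^{\,\theta}\le L_I^\theta$. By independence of the data, each bound has expectation $O(\rho'^{\,\nu})$ for some $\rho'<\rho$. Finally, the estimate $h(\log L_I)=O(L_I^\theta)$ removes from the sum the rivals that are not nearest. ∎

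• *E. Proof of second theorem*

For a nearest rival, $Y_I$ is almost surely positive, is not constant, and has mean 1. The function $s\mapsto\mathbb E\,Y_I^s$ is strictly convex where finite, and equals 1 at $s=0$ and $s=1$. It therefore attains its minimum $\rho\in(0,1)$ at some $s_I\in(0,1)$.

For two nearest rivals, the Cauchy–Schwarz inequality gives

$$\mathbb E\,Y_I^{s_I/2}Y_J^{s_J/2}\le\rho , \tag{3.17}$$

with equality only if $Y_I^{s_I}=Y_J^{s_J}$ almost surely. In that case $\mathbb E\,Y_I^{s_I/s_J}=\mathbb E\,Y_J=1$. Strict convexity then forces $s_I=s_J$, and so $P_I=P_J$, which is excluded. Hence Lemma 5 applies.

Fix a nearest rival $I$, and apply Lemma 4 to the pair $P_0,P_I$ with $R=(\nu+1)\delta/C$. This is admissible for large $\nu$, since $\delta>0$. Let $Q$ be the distribution with density $Y_I^{s_I}/\rho$ relative to $\gamma$. Under $Q$, the variables $x_i=\log Y_I(D_i)$ have mean zero and finite variance, because $s_I$ is an interior minimum. By Chebyshev's inequality and a union bound, the event

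$$A_R\cap\bigl\{|x_1+\dots+x_\nu|\le\nu^{2/3}\bigr\}$$

has $Q$-probability tending to 1. On this event, the density of $\gamma^{\otimes\nu}$ relative to $Q^{\otimes\nu}$ is at least $\rho^\nu e^{-\nu^{2/3}}$, and $(qk)(\log L_I)\ge e^{-O(\nu^{2/3})}$.

By (3.12), each term of the sum in (3.15) therefore falls by at least $\rho^\nu e^{-O(\nu^{2/3})}$ from stage $\nu$ to stage $\nu+1$. This dominates the error $O(\rho'^{\,\nu})$, and gives the lower bound in (3.2). The upper bound follows from (3.15) and $h(\log L_I)=O(L_I^{s_I})$, which give $\bar U^{(\nu)}=O(\rho^\nu)$. ∎

• *F. Proof of third theorem*

We use the change of measure of Bahadur and Ranga Rao [9], together with Stone's local limit theorem [11] in the following form. Let $S_\nu$ be a sum of $\nu$ independent copies of a non-lattice variable with mean zero and variance $\sigma^2\in(0,\infty)$. Then, for each $b>0$ and uniformly in $y$,

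$$\sigma\sqrt{2\pi\nu}\;\Pr(y\le S_\nu<y+b)-b\,e^{-y^2/(2\sigma^2\nu)}\to0 .$$

By approximation with Riemann sums, $\sigma\sqrt{2\pi\nu}$ times the mean of $F(S_\nu)$ tends to $\int F$, for every continuous $F$ with exponentially decreasing tails.

Since $\mathbb E\log Y_I<0$, we have $0<\rho<1$, and the minimum of $\mathbb E\,Y_I^s$ over $[0,1]$ is attained at some $s_I\in(0,1]$. Inequality (3.17) is strict, because $\log Y_I$ and $\log Y_J$ are not proportional. It remains strict when both exponents are slightly reduced, so Lemma 5 applies.

For a nearest rival define $Q$ and $x_i$ as in Section 3E, and let $S_\nu=x_1+\dots+x_\nu$. Then

$$\mathbb E\,h(\log L_I)=\rho^\nu\,\mathbb E_Q\,F(S_\nu),\qquad F(y)=e^{-s_Iy}\,h(\log\beta_I+y).$$

If $s_I<1$, the steps have mean zero under $Q$, and $F$ has exponentially decreasing tails. Thus $\mathbb E_QF(S_\nu)$ is asymptotic to a positive multiple of $\nu^{-1/2}$.

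If $s_I=1$, the steps have mean $\mu\le0$ under $Q$, and $F(y)=\beta_I\,y_-+O(1)$. By the law of large numbers or the central limit theorem, $\mathbb E_QF(S_\nu)$ is asymptotic to a positive multiple of $\nu$ when $\mu<0$, and of $\nu^{1/2}$ when $\mu=0$.

By (3.15), $\bar U^{(\nu)}$ is asymptotic to a positive multiple of $\nu^\alpha\rho^\nu$ for some $\alpha\in\{-\tfrac12,\tfrac12,1\}$. The theorem follows. ∎

## 4. Examples

• *A. A late rise of the mean entropy*

This example completes the proof of Theorem 1. Given a large $\nu$, take

$$\gamma=P_0=(\tfrac12,\tfrac12),\qquad P_1=(1-\zeta,\zeta),\qquad \beta=2\nu,\qquad \zeta=\frac{4^{-\nu}}{2\beta}.$$

Then $\delta\to1-2^{-1/2}>2/7$, so $\beta\le7\nu\delta$ for large $\nu$.

For $m=\nu$ or $\nu+1$, the sequences in which the second outcome occurs $j$ times contribute to $\bar U^{(m)}$ the amount

$$t_j(m)=\binom mj2^{-m}h(u)=\beta\binom mj(1-\zeta)^{m-j}\zeta^j\,e^{-u}h(u),$$

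where $e^u=\beta\,2^m(1-\zeta)^{m-j}\zeta^j$. By (2.3),

$$t_0(\nu)\le4^{-\nu}\bigl(\tfrac12\log2+o(1)\bigr),\qquad \sum_{j\ge2}t_j(\nu)=O(\nu^5\zeta^2)=o(4^{-\nu}).$$

For $j=1$ we use $e^{-u}h(u)=1+|u|+O(|u|e^u)$ as $u\to-\infty$, and find

$$t_1(m)=\tfrac12\,4^{-\nu}\bigl[m+m(2\nu+1-m)\log2+o(1)\bigr].$$

The product $m(2\nu+1-m)$ is the same for $m=\nu$ and $m=\nu+1$. Hence

$$\bar U^{(\nu+1)}-\bar U^{(\nu)}\ge\tfrac12\,4^{-\nu}\bigl(1-\log2+o(1)\bigr)>0 . \tag{4.1}$$

In the same example, the entropy at the expected counts decreases from stage 1 onward.

The constant $c$ in Theorem 1 cannot exceed 1. Indeed, if $\beta>1$ and $Y=1/\beta$ almost surely, then $\bar U^{(1)}=\log2>\bar U^{(0)}$.

Theorem 1 also depends on the form of Shannon's entropy. Replace $h$ by the quadratic entropy $pq$, fix any $\beta>0$, and take $\zeta=3^{-\nu}$ above. Then $t_1(m)=\beta\zeta\,(m+o(1))$, while the other terms add up to $o(\zeta)$. The mean of $pq$ therefore rises at stage $\nu$, for all large $\nu$.

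• *B. A source outside the set of hypotheses*

This example and the next use a parity effect of the kind discussed in [8]. Let $Z_\nu$ be a sum of $\nu$ independent fair signs, and let $\langle\cdot\rangle$ denote its expectation. For a positive summable function $F$ on the integers, Stirling's formula and dominated convergence give

$$\langle F(Z_\nu)\rangle\sim\sqrt{\frac{2}{\pi\nu}}\sum_{z\equiv\nu\ (\mathrm{mod}\ 2)}F(z). \tag{4.2}$$

Let $d$ be large and $r=e^d/(1+e^d)$. Take $P_0=(r,1-r)$ and $P_1=(1-r,r)$, with equal a priori credibilities, and let $\gamma=(\frac45,\frac15)$. Then $P_0$ is the unique best-fitting hypothesis, and

$$\bar U^{(\nu)}=(4/5)^\nu\,\bigl\langle2^{Z_\nu}h(dZ_\nu)\bigr\rangle. \tag{4.3}$$

The sum in (4.2) is at least $\log2$ for even $\nu$. For odd $\nu$ it is $O(de^{-d})$ as $d\to\infty$. For a fixed large $d$, therefore, $\bar U^{(\nu+1)}>\bar U^{(\nu)}$ at every large odd $\nu$. The non-lattice assumption of Theorem 3 cannot be omitted.

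• *C. Logical refutation*

With the same $r$, put $b=\sqrt{r(1-r)}$ and take

$$\gamma=P_0=(b/2,\ b/2,\ 1-b),\qquad P_1=(r,\ 1-r,\ 0),\qquad P_2=(1-r,\ r,\ 0),$$

with equal a priori credibilities. Once the third outcome has occurred, the entropy is zero. With probability $b^\nu$ it has not occurred. In that case $L_1L_2=4^\nu$, so the truth has credibility at most $2^{-\nu}$. Thus

$$\bar U^{(\nu)}=b^\nu\bigl[\langle h(dZ_\nu)\rangle+O(\nu2^{-\nu})\bigr].$$

By (4.2), along odd $\nu$,

$$\frac{\bar U^{(\nu+1)}}{\bar U^{(\nu)}}\to b\,\frac{\sum_{z\ \mathrm{even}}h(dz)}{\sum_{z\ \mathrm{odd}}h(dz)} .$$

As $d\to\infty$, this limit has order $e^{d/2}/d$. For large $d$ the mean entropy therefore rises infinitely often, although the truth is among the hypotheses. The assumption on null sets in Theorem 2 cannot be omitted, and Theorem 1 has no unrestricted analogue for three hypotheses.

• *D. Equivalent hypotheses*

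Let $M$ copies of the true distribution $(\frac45,\frac15)$ share equally an a priori credibility $\frac12$, and give the remaining $\frac12$ to $(\frac15,\frac45)$. If $u_\nu$ is the log-odds of the false hypothesis against all the others, then

$$\bar U^{(\nu)}=\mathbb E\,h(u_\nu)+\bigl(1-\mathbb E\,q(u_\nu)\bigr)\log M .$$

By (4.2) and (4.3) with $d=\log4$, the first term has order $(4/5)^\nu\nu^{-1/2}$.

The variable $q(u_\nu)$ is a strictly concave function of the martingale $e^{u_\nu}$. Its conditional mean thus never rises, and it falls by at least a fixed positive amount when $|u_\nu|\le\log4$. This event also has probability of order $(4/5)^\nu\nu^{-1/2}$. None of these estimates depends on $M$.

For large $M$, the mean entropy is therefore eventually strictly *increasing*, although the entropy at the expected counts eventually decreases by [1]. The requirement of distinct hypotheses in Theorem 2 cannot be omitted either.

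## References and Footnotes

1. S. Watanabe, "Information-theoretical aspects of inductive and deductive inference," *IBM Journal of Research and Development*, **4**, 208 (1960).
2. D. V. Lindley, "On a measure of the information provided by an experiment," *Annals of Mathematical Statistics*, **27**, 986 (1956).
3. M. H. DeGroot, "Uncertainty, information, and sequential experiments," *Annals of Mathematical Statistics*, **33**, 404 (1962).
4. M. E. Hellman and J. Raviv, "Probability of error, equivocation, and the Chernoff bound," *IEEE Transactions on Information Theory*, **16**, 368 (1970).
5. F. Kanaya and T. S. Han, "The asymptotics of posterior entropy and error probability for Bayesian estimation," *IEEE Transactions on Information Theory*, **41**, 1988 (1995).
6. A. Francetich and D. Kreps, "Bayesian inference does not lead you astray… on average," *Economics Letters*, **125**, 444 (2014).
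7. S. Hart and Y. Rinott, "Posterior probabilities: nonmonotonicity, asymptotic rates, log-concavity, and Turán's inequality," *Bernoulli*, **28** (2022); arXiv:2209.11728.
8. P.-A. Mattei and D. Garreau, "Are ensembles getting better all the time?" *Journal of Machine Learning Research*, **26** (2025); arXiv:2311.17885. They trace the parity effect to Condorcet.
9. R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Annals of Mathematical Statistics*, **31**, 1015 (1960).
10. T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid and R. C. Williamson, "Fast rates in statistical and online learning," *Journal of Machine Learning Research*, **16**, 1793 (2015).
11. C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Annals of Mathematical Statistics*, **36**, 546 (1965).
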